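\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\inc}{k^{\circ}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclarePairedDelimiter{\floor}{\lfloor}{\rfloor}

\begin{document}

\title{A sharp threshold for the number of feedback bits in multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
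We study a $K$-armed bandit in which the decision maker learns about rewards only by requesting bits from agents stationed at the arms. One bit per pull is known to suffice. We determine how many bits are needed in total. For horizon $n$ and $N=n/K\to\infty$, the answer is $K\log_2\log_2N+\frac12\log_2N$, uniformly in $K$. With slightly more bits, the ratio of the minimax regret to its full-feedback value tends to one. With slightly fewer, it tends to infinity. We also find the whole trade-off between bits and regret, to within a constant number of bits per arm when $K\geq\log_2N$.
\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a decision maker repeatedly chooses one of $K$ arms and collects a random reward. When the arms are remote sensors or servers, rewards are observed far from where decisions are made, and reporting them consumes bandwidth and energy. Vial, Shakkottai, and Srikant \cite{vss} model this with a \emph{leader}, who chooses arms, and $K$ \emph{followers}, each of whom sees the rewards of one arm. They show that upper confidence bound policies lose nothing asymptotically if every pull is followed by a one-bit message. Over a horizon of $n$ pulls, their policy uses $n$ bits.

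This raises two questions. What is the least amount of feedback with which one can learn as well as with full observations? And how does regret grow when less is available? (The second is posed for linear bandits in \cite{mitra}.) We answer both for $[0,1]$-valued rewards and a known horizon. We keep the leader and followers, let the leader decide when to request a bit, and count all the bits requested. Section \ref{secSetting} gives the details.

\subsection{Our contributions}

Let $R_n^*(B)$ be the minimax regret with $B$ bits in total, and let $\tilde R_n^*$ be the minimax regret with full feedback. Put
\begin{equation}\label{eqBeta}
N=n/K,\qquad \beta=K\log_2\log_2N+\tfrac12\log_2N .
\end{equation}
Our main result (Theorem \ref{thmMain}) is that for every fixed $\eta\in(0,1)$, as $N\to\infty$ with $K\geq2$ arbitrary,
\begin{equation}\label{eqMain}
R_n^*((1+\eta)\beta)/\tilde R_n^*\to1,\qquad R_n^*((1-\eta)\beta)/\tilde R_n^*\to\infty .
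\end{equation}
The two terms of $\beta$ pay for different tasks. A typical arm must be checked about $\log_2\log_2N$ times, to see whether it is still competitive. In addition, followers with nearly equal means must compare them to precision $N^{-1/2}$, which takes $\frac12\log_2N$ bits. Our policy spends one bit per check, amortized, and pays for the digits once for the whole network. Our lower bound shows that the two costs add.

More generally, we show (Theorem \ref{thmTrade}) that the number of bits necessary and sufficient for regret $r=\lambda\sqrt{Kn}$ is
\[
K\log_2\frac{\log N}{\log\lambda}+\log_2\frac nr\ \pm\ O\Big(K+\sqrt{K\log(n/r)}\Big),
\]
for all $r$ from a constant multiple of $\sqrt{Kn}$ up to $n/8$. When $K\geq\log_2N$, this says that $b$ bits per arm give regret of order $\sqrt{Kn}\,N^{\Theta(2^{-b})}$ (Corollary \ref{corBudget}).

We prove two further results. First, a single policy with $(1+o(1))\beta$ bits attains both the minimax regret and the \texttt{KL-UCB} constant for which \cite{vss} uses $n$ bits (Corollary \ref{corKL}). Second, we find the order of the feedback required when a follower observes several arms (Theorem \ref{thmGroups}). If one follower observes them all, regret $O(\sqrt{Kn})$ takes $\Theta(K\log\log\log N+\log\log N)$ bits.

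\subsection{Related work}

Several papers after \cite{vss} constrain the message sent at each pull. Hanna, Yang, and Fragouli \cite{hanna} quantize individual rewards with a few bits. Mitra, Hassani, and Pappas \cite{mitra} use $O(d)$ bits per pull for $d$-dimensional linear bandits and one bit per pull for the MAB problem. Lau, McMorrow, Jamieson, and Scarlett \cite{lau} allow one bit per batch of fixed length, from an agent with no memory across batches. They obtain near-minimax regret in linear bandits for batches of length up to about $\sqrt n$. All these schemes use polynomially many bits in $n$.

The closest result on total bit counts is due to Salgia and Zhao \cite{salgia}. For linear bandits on the unit ball, they obtain regret within logarithmic factors of optimal using $O(d\log n)$ bits per agent, and they give a communication lower bound of that order. Communication among agents who can each pull every arm is also studied in \cite{amani,wang}. In work on memory-limited learners, Huang, Lyu, Zhu, and Huang \cite{huang} show that near-minimax regret forces the pull counts to carry $\Omega(K)$ bits about the instance. The $K\log\log\log N$ lower bound above is a multi-scale version of that idea. We know of no earlier determination of the total feedback needed in the leader-follower model, even up to a constant factor.

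We borrow several techniques. Doubly logarithmic schedules, and the reason they are needed, come from batched bandits \cite{cesa,gao,perchet}. Batch counts do not determine bit counts, however: having every arm report its mean to the final precision already costs order $K\log N$ bits. Gao et al.\ \cite{extrema} showed that the maximum of $g$ distributed $D$-bit integers can be found with $\Theta(g+D)$ yes/no questions. We need leading constant one on $D$, as is known for two parties \cite{blog}. Confirming a challenger with growing samples appears in \cite{assadi}. The exact noise simulation in Lemma \ref{lemExact} is a discrete form of the layered coupling in \cite{hegazy,wilson}. The guess-and-verify step in Corollary \ref{corKL} follows \cite{jin,ren}, and part of our lower bound uses the rectangle property of communication protocols \cite{kn}.

\section{Preliminaries}

\subsection{Formal definition of the setting}\label{secSetting}

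An instance $\nu$ consists of $K\geq2$ distributions on $[0,1]$. Arm $k$ has mean $\mu_k$ and i.i.d.\ rewards $X_{k,1},X_{k,2},\ldots$, independent across arms. We write $\hat\mu_{k,s}$ for the average of its first $s$ rewards. Let $k^*$ be an optimal arm, $\mu^*=\mu_{k^*}$, and $\Delta_k=\mu^*-\mu_k$. Each time $t\in[n]$ has two steps.
\begin{itemize}
\item The leader chooses an arm $A_t$. Follower $A_t$, and nobody else, observes the next reward of that arm.
\item The leader asks finitely many \emph{questions} in sequence, possibly none. A question is a binary function of the rewards that one follower has seen, and that follower returns its value. Each answer counts as one bit.
\end{itemize}
A policy $\pi$ makes all of the leader's choices as measurable functions of the earlier answers and a random seed $\omega$. It may depend on $K$ and $n$. With $T_k(t)$ denoting the number of pulls of arm $k$ up to time $t$, the regret is
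\[
R_n(\pi,\nu)=\sum_{k=1}^K\Delta_k\,\E\,T_k(n).
\]

\begin{rem}
This model allows shared randomness, unlimited follower memory, and an unlimited downlink, so our lower bounds hold with all three. The trade-off in Theorem \ref{thmTrade} is already attained with fixed message rules as in \cite{vss}; see Proposition \ref{propFixed}. Followers speak only when asked, since otherwise the timing of a message would carry uncounted information.
\end{rem}

\subsection{Minimax regret and feedback complexity}

\begin{defn}
$R_n^*(B)$ is the infimum of $\sup_\nu R_n(\pi,\nu)$ over policies that never use more than $B$ bits. $B^*(r)$ is the least $B$ for which some such policy has regret at most $r$ on every instance.
\end{defn}

Clearly $R_n^*(B)\geq\tilde R_n^*$, and $\tilde R_n^*=\Theta(\sqrt{Kn})$ by Proposition \ref{propMinimax}. For a target $r\in[2\sqrt{Kn},n/8]$, define
\begin{equation}\label{eqTarget}
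\lambda=\frac r{\sqrt{Kn}},\qquad m_r=\log_2\frac nr,\qquad J_r=\log_2\frac{\log N}{\log\lambda}=1+\log_2\Big(1+\frac{m_r}{\log_2\lambda}\Big).
\end{equation}
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. They are not optimized. We write $\log$ for the natural logarithm and $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

\section{Algorithm}

\subsection{Message policy}

We first consider a problem without noise. Each follower $k$ holds an integer $z_k\in\{0,\ldots,2^D-1\}$, and the leader wants to know which values are near the maximum. The maximum itself can be found by letting the followers take turns supplying its digits.

\begin{prop}\label{propMax}
The maximum of $g$ such integers can be found with at most $D+3\sqrt{gD}+8g$ questions of the form ``is $z_k\geq a$?''
\end{prop}
\begin{proof}
See Appendix \ref{secProofProps}.
\end{proof}

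Applying this to all the arms would cost several bits per arm, and we can afford only one. We therefore apply it to a small group and test the other arms against the result. To \emph{screen} a nonempty ordered set $\cA$ of arms, the leader proceeds as follows.
\begin{enumerate}
\item Call the first $D$ arms (all of them, if there are fewer) the \emph{pilot group}. Find the group's maximum $Z$ by Proposition \ref{propMax}.
\item Scan the arms in order, starting with the first pilot arm. Ask arm $k$ whether $|z_k-Z|\leq1$. If so, give it the label $Z$. Otherwise ask whether $z_k>Z$, and discard $k$ if the answer is no.
\item If that answer is yes, discard the current pilot group. Form a new one from the next $D$ arms (or all that remain), beginning with $k$. Recompute $Z$ and resume the scan at $k$.
\item When the scan ends, discard all arms whose label is at most $Z-3$.
\end{enumerate}

\begin{prop}\label{propScreen}
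Screening ends with a value $Z\in\{z_k:k\in\cA\}$ and a set $\cA'$ of remaining arms such that
\begin{equation}\label{eqScreen}
\{k\in\cA:z_k\geq\max_{i\in\cA}z_i-1\}\subset\cA'\subset\{k\in\cA:Z-3\leq z_k\leq Z+1\}.
\end{equation}
It uses at most $|\cA|+D+C\sqrt{|\cA|D}+C|\cA\setminus\cA'|$ bits, and at most $CD$ from any one follower.
\end{prop}
\begin{proof}
See Appendix \ref{secProofProps}.
\end{proof}

\subsection{Arm policy}

The policy $\pi(m,\Lambda)$ has two parameters $m,\Lambda\in\N$. It explores in phases until it has located $\mu^*$ to precision about $\epsilon=2^{-m}$. Each phase roughly halves the number of binary digits that remain unknown. Define
\[
v_j=\Lambda(2^j-1)+2j,\qquad J=\min\{j:v_j\geq m\},\qquad u_j=v_j\wedge m,\qquad w_j=2^{u_j-m}.
\]
Thus $0=u_0<\cdots<u_J=m$ and $\epsilon=w_0<\cdots<w_J=1$. Phases count down: $j=J-1,\ldots,0$. Phase $j$ improves the precision from $w_{j+1}$ to $w_j$, and its basic sample size is
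\[
s_j=128\,u_{j+1}/w_j^2 .
\]

The leader maintains a set of \emph{active} arms, a reference value $\theta$, and an \emph{incumbent} arm $\inc$. Initially all arms are active, $\theta=0$, and $\inc=1$. Before asking about $\hat\mu_{k,s}$, it pulls arm $k$ until that arm has at least $s$ rewards. Phase $j$ is \emph{coarse} if $K\leq2^{64u_{j+1}}$ and \emph{fine} otherwise, so all coarse phases come first.

\paragraph{Coarse phase.} Let $D_j=u_{j+1}-u_j+3$. For each active $k$, let $z_k$ be $\floor{(\hat\mu_{k,s_j}-\theta)/w_j}+1$, clipped to $\{0,\ldots,2^{D_j}-1\}$. Screen the active arms. Replace $\theta$ by $\theta+(Z-5)w_j$, and let $\inc$ be the first arm that remains.

\paragraph{Fine phase.} Let $L=\ceil{\log_2\log_2K}$, and write $Y_{k,\ell}=\hat\mu_{k,8^\ell s_j}$ for the \emph{levels} $\ell=0,\ldots,L$. Call $Y_{k,\ell}$ \emph{low} if it is below $\theta-w_j$, \emph{high} if it is at least $\theta+(1+2^{-\ell})w_j$, and \emph{middle} otherwise. The leader classifies it by asking ``middle?'' and then, if necessary, ``high?'' The phase starts with an \emph{allowance} of $K2^{-u_{j+1}}$. For each active arm $k$ in turn, set $\ell=0$ and classify $Y_{k,\ell}$.
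\begin{itemize}
\item If it is low, discard $k$. If it is middle, give $k$ the label $\theta$. In both cases, go to the next arm.
\item If it is high, pay $64^\ell$ from the allowance; if this is impossible, end all exploration. Then, if $\ell<L$, increase $\ell$ by one. Otherwise \emph{raise} $\theta$ by $w_j$ and set $\inc=k$. Classify $Y_{k,\ell}$ again.
\end{itemize}
After the last arm, discard all arms whose label is below $\theta-3w_j$.

\medskip
When exploration ends, the leader pulls $\inc$ for the remaining time. The policy stops at time $n$, even if it is still exploring.

\begin{rem}
In a coarse phase, all $K$ sample means are accurate with high probability. In a fine phase they need not be, so an arm must pass increasingly strict tests before it can move $\theta$. This avoids a factor $\sqrt{\log K}$ in the precision.
\end{rem}

\section{Results}

\subsection{The threshold and the trade-off}

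We begin with the guarantee for the policy just described.

\begin{lem}\label{lemUpper}
The policy $\pi(m,\Lambda)$ always uses at most $K\log_2(1+m/\Lambda)+m+C(K+\sqrt{Km})$ bits. On every instance, its regret is at most $C(n2^{-m}+K2^{m+2\Lambda})$.
\end{lem}
\begin{proof}[Proof sketch]
Each phase costs one bit per active arm, plus the new digits of $\theta$, plus a constant per discarded arm. Arms that enter phase $j$ have gaps of order $w_{j+1}$, so the phase adds regret of order $Ks_jw_{j+1}$. These terms are bounded by a geometric series. See Appendix \ref{secProofUpper}.
\end{proof}

The leader does not need to transmit its questions. It can select them through the number of pulls.

\begin{prop}\label{propFixed}
Lemma \ref{lemUpper} remains true, with larger constants, if each pull makes available one bit that is a fixed function of that arm's rewards so far, and the leader only decides whether to receive it.
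\end{prop}
\begin{proof}
See Appendix \ref{secProofProps}.
\end{proof}

Lemma \ref{lemUpper} gives regret $O(\sqrt{Kn})$. The next lemma removes the constant factor, at the price of a bounded number of extra bits per arm.

\begin{lem}\label{lemExact}
Let $\zeta=2^{-\Lambda}$ for an integer $\Lambda\geq2$, and let $N\geq16\zeta^{-8}$. Some policy has regret at most $(1+C\zeta)\tilde R_n^*$ on every instance and always uses at most $\beta+C\sqrt{K\log N}+C\zeta^{-11}K$ bits.
\end{lem}
\begin{proof}[Proof sketch]
We explore only to precision $\epsilon\approx\zeta^{-3}/\sqrt N$, which costs little regret. For a typical surviving arm, $\theta$ then predicts the sum of $\epsilon^{-2}$ further rewards up to its natural fluctuation. A slightly noisy version of this sum can therefore be sent in few bits. From these sums the leader generates i.i.d.\ rewards and feeds them to a near-minimax full-feedback policy. See Appendix \ref{secProofExact}.
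\end{proof}

The lower bound applies even to the expected number of bits.

\begin{lem}\label{lemLower}
Let $2\sqrt{Kn}\leq r\leq n/8$, and suppose $\pi$ has regret at most $r$ on every Bernoulli instance. Let $\bar B$ be the supremum, over these instances, of its expected number of bits. Then
\[
\bar B\geq KJ_r+m_r-C\big(K+\sqrt{Km_r}\big)\qquad\text{and}\qquad\bar B\geq K/4 .
\]
\end{lem}
\begin{proof}[Proof sketch]
We draw $\mu^*$ at random and give the arms random gaps at many scales, most of them very small. A transcript that is consistent with two values of $\mu^*$ is also consistent with an instance that mixes them. This forces almost $m_r$ bits to be sent early. Next, an arm that was last questioned after $s$ pulls might have gap about $s^{-1/2}$, which limits how long it can be pulled before the next question. This forces almost $J_r$ later questions per arm. Both arguments use the same prior, and they count disjoint sets of questions. See Appendix \ref{secProofLower}.
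\end{proof}

These lemmas yield our two principal theorems.

\begin{thm}[Main result]\label{thmMain}
Fix $\eta\in(0,1)$ and define $\beta$ by \eqref{eqBeta}. Along any sequence of pairs $(K,n)$ with $K\geq2$ and $n/K\to\infty$,
\[
\frac{R_n^*((1+\eta)\beta)}{\tilde R_n^*}\to1\qquad\text{and}\qquad\frac{R_n^*((1-\eta)\beta)}{\tilde R_n^*}\to\infty .
\]
\end{thm}

\begin{thm}\label{thmTrade}
There is an absolute constant $C_0$ such that, whenever $C_0\sqrt{Kn}\leq r\leq n/8$,
\[
\big|B^*(r)-(KJ_r+m_r)\big|\leq C\big(K+\sqrt{Km_r}\big).
\]
Moreover, $B^*(r)=\Theta(KJ_r+m_r)$ throughout this range.
\end{thm}
\begin{proof}
Both theorems are proved in Appendix \ref{secProofMain}.
\end{proof}

\subsection{Fixed budgets, fixed instances, and shared followers}

For fixed $K$, Theorem \ref{thmTrade} gives $B^*(r)=m_r+O(\sqrt{m_r})$, so each additional bit roughly halves the regret. With many arms, each additional bit per arm roughly halves the excess exponent of the regret.

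\begin{cor}\label{corBudget}
If $N\geq2$ and $K\geq\log_2N$, then for all $B\geq0$,
\[
c\sqrt{Kn}\,N^{c2^{-B/K}}\leq R_n^*(B)\leq C\sqrt{Kn}\,N^{C2^{-B/K}}.
\]
\end{cor}

The threshold budget also suffices for logarithmic regret with the leading constant of \cite[Corollary 2]{vss}. For Bernoulli rewards, this constant matches the lower bound of Lai and Robbins \cite{lai}.

\begin{cor}\label{corKL}
There are policies $\pi_{K,n}$ that use at most $(1+o(1))\beta$ bits and have worst-case regret $(1+o(1))\tilde R_n^*$ as $N\to\infty$, and that satisfy
\[
\limsup_{n\to\infty}\frac{R_n(\pi_{K,n},\nu)}{\log n}\leq\sum_{k\neq k^*}\frac{\Delta_k}{d(\mu_k,\mu^*)}
\]
for every fixed instance with means in $(0,1)$ and a unique optimal arm.
\end{cor}

Both corollaries are proved in Appendix \ref{secProofCor}. Finally, suppose the arms are split into $F$ nonempty groups of size at most $2K/F$, and one follower observes all the rewards in each group. Let $B_F^*(r)$ be the analogue of $B^*(r)$.

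\begin{thm}\label{thmGroups}
Let $r$ be as in Theorem \ref{thmTrade}, and suppose $J_r$ exceeds a sufficiently large absolute constant. Then
\[
B_F^*(r)=\Theta\big(FJ_r+K\log J_r+m_r1(F\geq2)\big).
\]
\end{thm}
\begin{proof}
See Appendix \ref{secProofGroups}.
\end{proof}

For two arms and regret $O(\sqrt n)$, placing the arms at separate followers thus raises the required feedback from $\Theta(\log\log n)$ to $\Theta(\log n)$ bits.

\newpage\appendix

\section{Proof of Lemma \ref{lemUpper}}\label{secProofUpper}

We let exploration run to its end even if this takes more than $n$ pulls, and we add $n\Delta_{\inc}$ for what follows. This can only overstate the bits and the regret.

\paragraph{Bits.} We have $J\leq\log_2(1+m/\Lambda)+1$. Also $u_{j+1}-u_j\leq3\Lambda2^j$, and $\Lambda2^{J-2}\leq v_{J-1}<m$ if $J\geq2$. Hence $u_{j+1}-u_j\leq12m2^{j-J}$, which holds for $J=1$ as well. It follows that
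\[
J\leq\sum_{j<J}\sqrt{D_j}\leq C\sqrt m,\qquad\sum_{j<J}D_j=m+3J .
\]
Proposition \ref{propScreen} bounds the cost of a coarse phase. A fine phase costs at most one bit per active arm, one more per discarded arm, and two per high classification. By the allowances, there are at most $1+\sum_jK2^{-u_{j+1}}\leq K+1$ high classifications in all. Each arm is discarded at most once. The total is therefore at most $KJ+m+C(K+\sqrt{Km})$.

\paragraph{Good events.} For coarse $j$, let $\cE_j$ be the event that $|\hat\mu_{k,s_j}-\mu_k|\leq w_j/2$ for all $k\in[K]$. By Proposition \ref{propHoeffding}, $\P(\cE_j^c)\leq2Ke^{-64u_{j+1}}\leq2(2/e)^{64u_{j+1}}$.

For fine $j$, call $(k,\ell)$ \emph{accurate} if $|Y_{k,\ell}-\mu_k|\leq2^{-\ell}w_j/4$. This fails with probability at most $2\exp(-16\cdot2^\ell u_{j+1})$. Let $\cE_j$ be the event that
\begin{itemize}
\item[(a)] $(k,L)$ is accurate for every $k\in[K]$;
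\item[(b)] $(k^*,\ell)$ is accurate for every $\ell$;
\item[(c)] the sum of $64^\ell$ over all inaccurate pairs $(k,\ell)$ is at most $K2^{-u_{j+1}}/4$.
\end{itemize}
Use union bounds for (a) and (b), recalling that $2^L\geq\log_2K$, and Markov's inequality for (c). For both kinds of phase, we obtain $\P(\cE_j^c)\leq C2^{-20u_{j+1}}$.

Say that phase $j$ \emph{fails} if $\cE_j$ does not hold. Let $W=w_{i+1}$ if $i$ is the first phase to fail, and let $W=0$ if none fails. Since $w_{i+1}=\epsilon2^{u_{i+1}}$,
\begin{equation}\label{eqW}
\P(W>0)\leq C2^{-20u_1},\qquad\E W^2\leq C\epsilon^2 .
\end{equation}

\paragraph{Invariants.} We claim that if none of the phases $J-1,\ldots,j$ fails, then phase $j$ is completed, and at its end
\begin{gather}
k^*\text{ is active and }\theta\leq\mu^*\leq\theta+7w_j,\label{eqInv1}\\
\text{if $j$ is coarse, every active arm has }\theta\leq\mu_k\leq\theta+7w_j.\label{eqInv2}
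\end{gather}
We regard the initial state as the end of a coarse phase $J$, for which both statements hold. Assume they hold for $j+1$, and assume $\cE_j$.

Suppose $j$ is coarse. Before clipping, each $z_k$ lies between $0$ and $7w_{j+1}/w_j+1\leq2^{D_j}-1$, so clipping has no effect. Since $\hat\mu_{k^*,s_j}\geq\hat\mu_{k,s_j}-w_j$, we have $z_{k^*}\geq z_k-1$ for all active $k$. So $k^*$ remains active by \eqref{eqScreen}. Also by \eqref{eqScreen}, every remaining arm has $\hat\mu_{k,s_j}\in[\theta+w_j,\theta+6w_j)$ for the new $\theta$. This gives \eqref{eqInv2} and \eqref{eqInv1}.

Suppose $j$ is fine, and first run the phase with an unlimited allowance. By (a), an arm that raises $\theta$ has mean at least the new value. So $\theta\leq\mu^*$ throughout, and there are at most $7w_{j+1}/w_j\leq7\cdot2^{u_{j+1}}$ raises. The arms that raise $\theta$ therefore pay at most
\[
14\cdot2^{u_{j+1}}64^L\leq896\cdot2^{u_{j+1}}(\log_2K)^6\leq K2^{-u_{j+1}}/2,
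\]
where we used $4^{u_{j+1}}<K^{1/32}$ and $K>2^{64}$.

Now take an arm that does not raise $\theta$ and ends at level $\ell\geq1$. It pays at most $2\cdot64^{\ell-1}$. It is high at level $\ell-1$ but not at level $\ell$, so $Y_{k,\ell-1}-Y_{k,\ell}>2^{-\ell}w_j$. Hence $(k,\ell-1)$ or $(k,\ell)$ is inaccurate. By (c), such arms pay at most $K2^{-u_{j+1}}/2$ in total. The actual allowance thus suffices, and the actual phase agrees with the unlimited one.

By (b), $k^*$ is never low, and its label $\theta'$ satisfies $\mu^*\leq\theta'+3w_j$. The final $\theta$ lies in $[\theta',\mu^*]$. So $k^*$ is not discarded, and \eqref{eqInv1} holds. This proves the claim.

\paragraph{Gaps of active arms.} Let $\cA_j$ be the active set at the end of phase $j$, with $\cA_j=\emptyset$ if that phase is not completed. For fine $j$, put $V_{k,j}=\max_\ell|Y_{k,\ell}-\mu_k|$, so that $\E V_{k,j}^2\leq\sum_\ell(8^\ell s_j)^{-1}\leq w_j^2$. For coarse $j$, put $V_{k,j}=0$. Then
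\[
\Delta_k\leq7W+11w_j+V_{k,j}\qquad\text{for all }k\in\cA_j .
\]
To see this, consider three cases. If some coarse phase $i\geq j$ fails, then \eqref{eqInv2} at the start of the first failed phase gives $\Delta_k\leq7W$. If none does and $j$ is coarse, \eqref{eqInv2} gives $\Delta_k\leq7w_j$. If none does and $j$ is fine, then $\mu^*-\theta\leq7(W\vee w_j)$ at the end of phase $j$, because $\theta$ never decreases in fine phases. Moreover, a remaining arm has $Y_{k,\ell}\geq\theta-4w_j$ for some $\ell$. The bound follows in each case, and hence
\begin{equation}\label{eqGaps}
\E\sum_{k\in\cA_j}\Delta_k^2\leq CKw_j^2,\qquad0\leq j\leq J .
\end{equation}

\paragraph{Exploration regret.} For $k\in\cA_{j+1}$, let $S_{k,j}=8^\ell s_j$, where $\ell$ is the highest level that $k$ reaches in phase $j$. Take $\ell=0$ in a coarse phase or if $k$ is not reached. The arm is pulled at most $S_{k,j}$ times in the phase. Reaching level $\ell\geq1$ requires a payment of $64^{\ell-1}$, so $\sum_kS_{k,j}^2\leq65Ks_j^2$ always. By Cauchy--Schwarz and \eqref{eqGaps}, phase $j$ has expected regret at most $CKs_jw_{j+1}$. For $j<J$ we have $u_{j+1}-2u_j\leq\Lambda+2-2j$ and $u_{j+1}\leq(\Lambda+1)2^{j+1}$. So exploration has expected regret at most
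\begin{equation}\label{eqExplore}
CK2^m\sum_{j<J}u_{j+1}2^{u_{j+1}-2u_j}\leq CK2^m(\Lambda+1)2^\Lambda\leq CK2^{m+2\Lambda}.
\end{equation}

\paragraph{The incumbent.} Let $\xi$ be the maximum of $(Y_{k,L}-\mu_k-2^{-L}w_j)^+$ over all arms $k$ and fine phases $j$, with $\xi=0$ if there is no fine phase. Integrating Hoeffding's bound gives
\[
\E\xi^2\leq\sum_{j\text{ fine}}\frac{K\exp(-256\cdot2^Lu_{j+1})}{2\cdot8^Ls_j}\leq C\epsilon^2 .
\]
If a coarse phase fails, the final incumbent was active at the start of the first failed phase, so $\Delta_{\inc}\leq7W$. Otherwise $\mu_{\inc}\geq\theta$ after the last coarse phase, and $\mu_{\inc}\geq\theta-\xi$ after every raise. In that case we also have $\mu^*-\theta\leq7(W\vee\epsilon)$ when exploration ends. Since $\xi=0$ when $W=0$, we conclude that
\begin{equation}\label{eqInc}
\E\Delta_{\inc}^2\leq C\epsilon^2,\qquad\Delta_{\inc}\leq7\epsilon\ \text{ on }\{W=0\}.
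\end{equation}
Thus $n\E\Delta_{\inc}\leq Cn2^{-m}$. Together with \eqref{eqExplore}, this proves the lemma.

\section{Proof of Lemma \ref{lemExact}}\label{secProofExact}

Let $m=\floor{\frac12\log_2N}-3\Lambda\geq\Lambda+2$, so that $\zeta^{-3}\leq\epsilon\sqrt N\leq2\zeta^{-3}$ and $u_1=\Lambda+2$. Run the exploration stage of $\pi(m,\Lambda)$. It uses at most $\beta+C(K+\sqrt{K\log N})$ bits. By \eqref{eqExplore}, its regret is at most $C\zeta\sqrt{Kn}$. Put $\cS=\cA_0\cup\{\inc\}$. From \eqref{eqW}, \eqref{eqGaps}, \eqref{eqInc}, and Cauchy--Schwarz,
\begin{equation}\label{eqStageOne}
\E\sum_{k\in\cS}\Delta_k\leq CK\epsilon,\qquad n\E[\Delta_{\inc}1(W>0)]\leq Cn\epsilon\zeta^{10}\leq C\zeta\sqrt{Kn}.
\end{equation}
The second stage uses only new rewards, which we may take from an independent array. We condition on the whole array of the first stage.

\paragraph{Sending a block.} Let $b=\epsilon^{-2}$ and $k\in\cS$. We show how the leader can generate $b$ i.i.d.\ Bernoulli variables with mean $\mu_k'=\zeta+(1-2\zeta)\mu_k$. All auxiliary randomness comes from the seed and is new for each block.

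Draw $H\sim\Bin(b,2\zeta)$ and pull arm $k$ $b$ times. The follower rounds the first $b-H$ of these rewards to $\{0,1\}$, at random and without bias. Let $\Sigma_0$ be their sum. The mass function $p$ of $\Bin(H,1/2)$ is symmetric and unimodal, so each set $\{i:p(i)\geq y\}$ is an integer interval centered at $H/2$. Draw $y\in(0,\max p)$ with density equal to the size of this interval. Call the resulting interval $I$ and its size $G$. A uniform point of $I$ then has law $p$, and
\[
\E[1/G\mid H]=\max p\leq(H+1)^{-1/2}.
\]
Draw a uniform residue class modulo $G$, and let $\Sigma$ be its unique member in $\Sigma_0+I$. Given $(H,\Sigma_0,I)$, the difference $\Sigma-\Sigma_0$ is uniform on $I$. Therefore $\Sigma\sim\Bin(b,\mu_k')$. Once the leader knows $\Sigma$, a uniformly random binary string of length $b$ with $\Sigma$ ones has the required law.

The leader finds $\Sigma$ by guessing the members of the residue class in order of distance from $y_0=b(\zeta+(1-2\zeta)\theta)$. The number of questions is at most
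\[
1+2|\Sigma-y_0|/G\leq2+2|\Sigma_0+H/2-y_0|/G .
\]
Given $H$, the variables $\Sigma_0$ and $G$ are independent. The variable $\Sigma_0+H/2$ is distributed as a sum of $b$ independent $[0,1]$-valued variables with mean $\mu_k'$. Also $\E(H+1)^{-1}\leq(2\zeta b)^{-1}$. By Cauchy--Schwarz, the expected number of questions is at most
\begin{equation}\label{eqBlock}
2+\frac{2(\sqrt b+b|\mu_k-\theta|)}{\sqrt{2\zeta b}}\leq C\zeta^{-1/2}\Big(1+\frac{|\mu_k-\theta|}\epsilon\Big).
\end{equation}

\paragraph{The second stage.} Take a full-feedback policy with worst-case regret at most $(1+\zeta)\tilde R_n^*$, and simulate it for $n$ steps. When it selects $k\in\cS$, give it the next unused variable generated for $k$, sending a new block if necessary. When it selects $k\notin\cS$, give it reward $0$ and pull $\inc$ once. This makes at least $n$ real pulls, so it covers the horizon. If the second stage is about to exceed $\zeta^{-11}K$ bits, abandon it and pull $\inc$ from then on. The bound on bits is then immediate.

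First ignore this cap. Let $\mu_\cS=\max_{k\in\cS}\mu_k$. Each simulated step corresponds to a real pull, whose gap from $\mu_\cS$ is at most $(1-2\zeta)^{-1}$ times the simulated gap. There are at most $b$ further pulls of each arm in $\cS$. Also $\mu^*-\mu_\cS\leq\Delta_{\inc}1(W>0)$. The expected regret of the stage is therefore at most
\[
\frac{1+\zeta}{1-2\zeta}\tilde R_n^*+n\E[\Delta_{\inc}1(W>0)]+b\,\E\sum_{k\in\cS}\Delta_k\leq\tilde R_n^*+C\zeta\sqrt{Kn},
\]
by \eqref{eqStageOne} and $bK\epsilon=K/\epsilon\leq\zeta^3\sqrt{Kn}$.

Now consider the cap. Let $T_k'$ be the number of simulated selections of $k$, so at most $1+T_k'/b$ blocks are sent for this arm. Each block is requested before its randomness is used. On $\{W=0\}$ we have $|\mu_k-\theta|\leq\Delta_k+7\epsilon$ and $\mu_\cS=\mu^*$. By \eqref{eqBlock}, the expected number of uncapped bits on this event is at most
\[
C\zeta^{-1/2}\,\E\Big[1(W=0)\sum_{k\in\cS}\Big(1+\frac{T_k'}b\Big)\Big(1+\frac{\Delta_k}\epsilon\Big)\Big]\leq C\zeta^{-1/2}\big(K+n\epsilon^2+\epsilon\sqrt{Kn}\big)\leq C\zeta^{-7}K .
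\]
By Markov's inequality, the probability that $W=0$ and the stage is abandoned is at most $C\zeta^4$. By \eqref{eqInc} and \eqref{eqStageOne}, abandonment adds at most $Cn\epsilon\zeta^4+C\zeta\sqrt{Kn}\leq C\zeta\sqrt{Kn}$ to the regret. The lemma follows because $\sqrt{Kn}\leq C\tilde R_n^*$.

\section{Proof of Lemma \ref{lemLower}}\label{secProofLower}

For the second bound, give every arm mean $0$. Consider the event that follower $k$ is never questioned and $T_k(n)\leq n/2$. Its probability is unchanged if arm $k$ is given mean $1$, so it is at most $2r/n\leq1/4$. At most one arm is pulled more than $n/2$ times. Thus $\bar B\geq K-1-K/4\geq K/4$.

For the first bound, let $m=\floor{m_r}$ and $\Lambda=\ceil{\log_2\lambda}$. From \eqref{eqTarget},
\begin{equation}\label{eqLowerParams}
r\leq n2^{-m},\qquad r\leq2K4^\Lambda2^m,\qquad4^m\leq n/2,\qquad J_r\leq\log_2(1+m/\Lambda)+3 .
\end{equation}
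For $h\in\{0,\ldots,m\}$, define a gap $\gamma_h=2^{h-m}/8$ and a sample size $\sigma_h=4^{m-h}$.

\paragraph{The prior.} Fix $q\in\{1,2\}$; the case $q=1$ is needed only for Theorem \ref{thmGroups}. Let $x$ be uniform on $[3/8,5/8]$, and give arms $1,\ldots,q$ mean $x$. Every other arm independently receives a \emph{type} $h\in\{0,\ldots,m\}$ with probability $p_h$ proportional to $(h+1)^{-2}$, and has mean $x-\gamma_h$. Note that $p_h\geq(h+1)^{-2}/2$.

\paragraph{Late questions.} Suppose $K>q$, so that $K-q\geq K/3$. Let $\kappa$ be an independent uniform arm in $\{q+1,\ldots,K\}$. Let $\P_h$ and $\E_h$ denote conditioning on $\kappa$ having type $h$. The regret bound gives $(K-q)p_h\gamma_h\E_hT_\kappa(n)\leq r$, so
\begin{equation}\label{eqNotMany}
\E_hT_\kappa(n)\leq48\cdot4^{\Lambda+m}2^{-h}/p_h .
\end{equation}

We use the following change of measure. Let $f\geq0$ depend on the rewards of $\kappa$ only through the first $\sigma_h$. Change the mean of $\kappa$ by at most $2\gamma_h$, staying in $[1/4,3/4]$, and leave everything else fixed. The likelihood ratio of those rewards has second moment at most $(1+1/(3\sigma_h))^{\sigma_h}<2$. So, by Cauchy--Schwarz,
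\begin{equation}\label{eqChange}
\E_{\mathrm{old}}\sqrt f\leq\sqrt{2\,\E_{\mathrm{new}}f}.
\end{equation}

The indicator of $\{T_\kappa(n)\leq\sigma_h\}$ is such an $f$. If $\kappa$ has mean $x+\gamma_h$, this event entails regret at least $\gamma_hn/2$, so its probability is at most $16\cdot2^{-h}$. Hence
\begin{equation}\label{eqNotFew}
\P_i(T_\kappa(n)\leq\sigma_h)\leq6\cdot2^{-h/2}\qquad\text{for }i\leq h .
\end{equation}
Adding the probability that the type exceeds $h$ gives $\P(T_\kappa(n)\leq\sigma_h)\leq C/(h+1)$.

Next, consider the first question put to the follower of $\kappa$ after $\kappa$ has been pulled more than $\sigma_h$ times. Let $Q_h$ be the number of pulls of $\kappa$ at that moment, or $T_\kappa(n)$ if there is no such question. Then $Q_h\leq T_\kappa(n)$. Moreover, $Q_h$ is determined by the seed and the answers before that moment, which involve only the first $\sigma_h$ rewards of $\kappa$. For $i\leq h$, \eqref{eqChange} gives $\E_i\sqrt{Q_h}\leq\sqrt{2\E_hT_\kappa(n)}$. For $i>h$, we have $\E_i\sqrt{Q_h}\leq\sqrt{\E_iT_\kappa(n)}$ and $(i+1)2^{-i/2}\leq C(h+1)2^{-h/2}$. Using \eqref{eqNotMany} in both cases,
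\begin{equation}\label{eqJump}
\E\sqrt{Q_h}\leq C(h+1)2^{\Lambda+m-h/2}.
\end{equation}

For $a\geq1$, define $h_a=6\Lambda(2^{a+1}-a-1)$. Then
\begin{equation}\label{eqScales}
6\Lambda2^a\leq h_a\leq12\Lambda2^a,\qquad h_{a+1}-2h_a=6\Lambda a .
\end{equation}
If $h_{a+1}\leq m$, Markov's inequality and \eqref{eqJump} give
\[
\P(Q_{h_{a+1}}>\sigma_{h_a})\leq C(h_{a+1}+1)2^{\Lambda-3\Lambda a}\leq C2^{-a}.
\]
Also $\P(T_\kappa(n)\leq\sigma_{h_a})\leq C2^{-a}$. Outside these two events, the follower of $\kappa$ is questioned while the pull count of $\kappa$ lies in $(\sigma_{h_{a+1}},\sigma_{h_a}]$. These intervals are disjoint, and the error probabilities are summable. For $y\in[m]$, at least $\log_2(1+y/\Lambda)-7$ values of $a$ satisfy $h_{a+1}\leq y$. Therefore
\begin{equation}\label{eqLate}
\E[\text{number of questions to the follower of $\kappa$ after time }\sigma_y]\geq\log_2(1+y/\Lambda)-C .
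\end{equation}

\paragraph{Early questions.} Let $q=2$, now allowing $K=2$, and let $t\in[n]$. We claim that
\begin{equation}\label{eqEarly}
\E[\text{number of questions up to time }t]\geq\log_2(t/r)-\log_2m-C .
\end{equation}
We may assume $\alpha=2r/t<1$. Write $X_{k,s}=1(U_{k,s}\leq\mu_k)$ for independent uniform variables $U_{k,s}$. Let $\Xi$ consist of these variables, the seed, and the types. Given $\Xi$, the string of answers up to time $t$ is a function $\tau(x)$ of $x$.

Suppose $x<x'$ and $\tau(x)=\tau(x')$. Form two hybrid instances from the instance with parameter $x$, by raising the mean of arm $1$ or of arm $2$ to $x'$. In each hybrid, every follower has the rewards it would have under $x$ or those it would have under $x'$. By induction on the questions, both hybrids produce the same answers $\tau(x)$, and hence the same first $t$ pulls. The gaps of these pulls, summed over the two hybrids, total at least
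\[
(x'-x)\big(2t-T_1(t)-T_2(t)\big)\geq(x'-x)t .
\]
Averaging over $\Xi$ gives $\P(\tau(x)=\tau(x'))\leq\alpha/|x-x'|$ for fixed $x\neq x'$. If $x$ and $x'$ are drawn independently from the prior, then $|x-x'|$ has density at most $8$, so
\[
\P(\tau(x)=\tau(x'))\leq8\int_0^1\Big(1\wedge\frac\alpha z\Big)dz=8\alpha\big(1+\log(1/\alpha)\big)\leq Cmr/t .
\]
Given the seed, the possible strings $\tau$ form a prefix-free set, because earlier answers determine whether another question is asked by time $t$. By Proposition \ref{propInfo} and Jensen's inequality, the expected length of $\tau$ is at least $H(\tau\mid\Xi)\geq-\log_2\P(\tau(x)=\tau(x'))$. This proves \eqref{eqEarly}.

\paragraph{Adding the two counts.} Take $q=2$. Suppose first that $\Lambda\leq K$. Let $y=K\wedge m$ and $t=\sigma_y$. By \eqref{eqLowerParams},
\[
\log_2(t/r)\geq m-2y-2\Lambda-\log_2(2K)\geq m-CK .
\]
Add \eqref{eqEarly} to $K-2$ times \eqref{eqLate}, omitting the latter if $K=2$. This gives
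\[
\bar B\geq m+(K-2)\log_2(1+y/\Lambda)-C(K+\log_2m).
\]
Now $\log_2(1+y/\Lambda)\geq\log_2(1+m/\Lambda)-\log_2(m/y)$. Both $K\log_2(m/y)$ and $\log_2(1+m)$ are at most $C\sqrt{Km}$. The desired bound follows from \eqref{eqLowerParams}.

If instead $\Lambda>K$, then $K\log_2(1+m/\Lambda)\leq K\log_2(1+m/K)\leq C\sqrt{Km}$. In this case \eqref{eqEarly} with $t=n$ suffices.

\section{Proofs of Theorems \ref{thmMain} and \ref{thmTrade}}\label{secProofMain}

We start with Theorem \ref{thmTrade}. Let $C_1\geq1$ be the constant in the regret bound of Lemma \ref{lemUpper}, and let $C_0=8C_1^2$. Choose $m=\ceil{\log_2(2C_1n/r)}$ and $\Lambda=\floor{\frac12\log_2\lambda}\geq1$. The regret of $\pi(m,\Lambda)$ is at most
\[
\frac r2+C_1K\cdot\frac{4C_1n}r\cdot\lambda=\frac r2+\frac{4C_1^2r}\lambda\leq r .
\]
Since $m\leq m_r+C$ and $\Lambda\geq\frac14\log_2\lambda$, the policy uses at most $KJ_r+m_r+C(K+\sqrt{Km_r})$ bits. This is $O(KJ_r+m_r)$ because $J_r\geq1$. Lemma \ref{lemLower} gives the matching lower bound. It also implies $KJ_r+m_r/2\leq B^*(r)+CK\leq(1+4C)B^*(r)$, which proves the last assertion.

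For Theorem \ref{thmMain}, note that uniformly in $K$,
\begin{equation}\label{eqSmall}
\frac K\beta\leq\frac1{\log_2\log_2N},\qquad\frac{\sqrt{K\log_2N}}\beta\leq\frac1{\sqrt{\log_2\log_2N}}.
\end{equation}
Apply Lemma \ref{lemExact} with $\zeta$ of order $(\log\log N)^{-1/12}$. The resulting policy uses at most $(1+o(1))\beta$ bits and has regret at most $(1+o(1))\tilde R_n^*$. This proves the first limit.

If the second limit failed, then along a subsequence $(1-\eta)\beta$ bits would give regret at most $r=\lambda\sqrt{Kn}$, for some constant $\lambda\geq C_0$. For this $r$, Theorem \ref{thmTrade} and \eqref{eqSmall} give $B^*(r)=(1+o(1))\beta$, a contradiction.

\section{Proofs of Corollaries \ref{corBudget} and \ref{corKL}}\label{secProofCor}

In Corollary \ref{corBudget} we have $m_r\leq K$, so Theorem \ref{thmTrade} gives $|B^*(r)-KJ_r|\leq C_2K$ for an absolute constant $C_2$. For the upper bound, take $\lambda=C_0\vee N^{2^{C_2-B/K}}$. If $r\leq n/8$, then $B^*(r)\leq B$. Otherwise $R_n^*(B)\leq n\leq8r$. For the lower bound, take $r=2R_n^*(B)\vee C_0\sqrt{Kn}\leq CR_n^*(B)$. If $r>n/8$, the claim is immediate. Otherwise $B\geq B^*(r)\geq KJ_r-C_2K$, which rearranges to $\log\lambda\geq2^{-C_2-B/K}\log N$.

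For Corollary \ref{corKL}, let $\pi'$ be the policy used for the first limit in Theorem \ref{thmMain}. Put $\rho=\log n$ and $\delta=\rho^{-1/8}$. If $K>\sqrt\rho$, use $\pi'$. Otherwise proceed as follows, with new samples in each step. To \emph{read} a sample mean is to find a number in $[0,1]$ within $\delta$ of it by bisection.
\begin{enumerate}
\item Pull each arm $\ceil{\sqrt\rho}$ times and read its sample mean, obtaining $y_k$. Let $i$ maximize $y_k$, and put $z=y_i-4\delta$ and $a_k=y_k+3\delta$. Skip Step 2 unless $a_k<z$ and $d(a_k,z)\geq1/\rho$ for all $k\neq i$.
\item Pull each $k\neq i$ exactly $\ceil{\rho/d(a_k,z)}$ times, and ask whether its sample mean is at most $a_k$. Pull $i$ exactly $\ceil{\rho^2}$ times, and ask whether its sample mean is at least $z+\delta$. If every answer is yes, commit to $i$.
\item Pull each arm $\ceil{\rho^2}$ times and read its sample mean. If one reading exceeds all the others by more than $4\delta$, commit to that arm. Otherwise run $\pi'$ for the remaining time.
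\end{enumerate}

These steps add $O(K\log\rho)=o(\beta)$ bits and $O(K\rho^2)=o(\sqrt{Kn})$ pulls. Suppose $i$ is suboptimal. If $\mu^*\geq z$, then $k^*$ answers yes in Step 2 with probability at most $e^{-\rho}=1/n$, by Proposition \ref{propHoeffding}. If $\mu^*<z$, then $i$ answers yes with probability at most $e^{-2\rho^{7/4}}$. In Step 3, all readings are within $2\delta$ of the true means except with probability at most $2Ke^{-2\rho^{7/4}}$. So a wrong commitment has probability $O(1/n)$ on every instance, and the worst-case regret remains $(1+o(1))\tilde R_n^*$.

Now fix an instance as in the corollary. With probability $1-e^{-\Omega(\rho^{1/4})}$, we have $|y_k-\mu_k|\leq2\delta$ for all $k$. For large $n$, this implies
\[
i=k^*,\qquad a_k\in[\mu_k+\delta,\mu_k+5\delta],\qquad z\in[\mu^*-6\delta,\mu^*-2\delta].
\]
Step 2 then pulls each suboptimal arm $(1+o(1))\rho/d(\mu_k,\mu^*)$ times, and it commits with probability $1-e^{-\Omega(\rho^{3/4})}$. On the exceptional events, the pulls in the three steps contribute $O(\rho^2)e^{-\Omega(\rho^{1/4})}=o(1)$ to the regret. Finally, $\pi'$ is reached with probability $O(1/n)$, because accurate readings in Step 3 lead to a commitment once $8\delta<\min_{k\neq k^*}\Delta_k$. This proves the corollary.

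\section{Proof of Theorem \ref{thmGroups}}\label{secProofGroups}

\paragraph{Upper bound.} Order the arms by group and run $\pi(m,\Lambda)$, with the parameters of Appendix \ref{secProofMain}. Begin each phase by bringing all active arms to $s_j$ pulls, which the analysis in Appendix \ref{secProofUpper} allows. Followers now report only \emph{exceptional} arms. To report the next one in its group, a follower sends one bit saying whether there is one. If there is, it sends the number $g$ of arms skipped, using a prefix-free code of length at most $2\log_2(1+g)+1$.

In a coarse phase, let $Z$ be the maximum of all active $z_k$. The arms with $z_k<Z-1$ are exceptional and are discarded, so \eqref{eqScreen} holds. If $F\geq2$, Proposition \ref{propMax} applied to the group maxima finds $Z$ with $C(D_j+F)$ bits. If $F=1$, the follower computes $Z$ and $\theta$ itself. The leader does not need these values, since it can compare labels by counting raises.

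In a fine phase, an arm is exceptional if $Y_{k,0}$ is not middle for the current $\theta$. Skipped arms receive the label $\theta$, and exceptional arms are treated as before.

Every exceptional arm is discarded or produces a high classification, so there are at most $3K$ reports in all. At most $KJ$ arms are skipped. By concavity, the skip counts cost at most $CK\log(1+J)$ bits. The remaining costs are at most $C(FJ+K+m1(F\geq2))$. Since $J\leq J_r+C$, the upper bound follows.

\paragraph{Lower bound.} We use the notation of Appendix \ref{secProofLower}. The proofs of \eqref{eqNotMany}--\eqref{eqLate} apply unchanged to shared followers. Take $q=1$ and $y=m$ in \eqref{eqLate}. Each question is counted for at most $2K/F$ values of $\kappa$, so $(2K/F)\bar B\geq(K-1)(J_r-C)$. Hence $\bar B\geq cFJ_r$.

If $F\geq2$, choose arms $1$ and $2$ in different groups and give all other arms mean $0$. The proof of \eqref{eqEarly} applies and gives $\bar B\geq m_r-\log_2m_r-C$. This is at least $m_r/2$, since $m_r\geq2^{J_r-1}-1$ is large.

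Finally, let $A$ be the largest integer with $h_{A+2}\leq m$, so that $A\geq J_r-C$. Use the prior with $q=1$, but with types uniform on $\{h_3,\ldots,h_{A+2}\}$. Inequalities \eqref{eqNotMany} and \eqref{eqNotFew} still hold, now with $p_h=1/A$. Together with \eqref{eqScales}, they give
\[
\P_{h_a}\big(T_\kappa(n)\notin(\sigma_{h_a},\sigma_{h_{a-1}}]\big)\leq6\cdot2^{-h_a/2}+48A\,2^{2\Lambda-6\Lambda(a-1)}.
\]
The average of the right side over $a\in\{3,\ldots,A+2\}$ is less than $1/4$. So the pull counts identify the types with average error probability at most $1/4$. The pull counts are functions of the seed and the full string of answers $\tau$, and the types are independent. By Proposition \ref{propInfo},
\[
\bar B\geq H(\tau\mid\omega)\geq H(\text{types})-H(\text{types}\mid\tau,\omega)\geq(K-1)\big(\tfrac34\log_2A-1\big)\geq cK\log J_r .
\]
The largest of the three lower bounds is at least one third of their sum.

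\section{Proofs of Propositions \ref{propMax}, \ref{propScreen}, and \ref{propFixed}}\label{secProofProps}

\begin{proof}[Proof of Proposition \ref{propMax}]
Split the $D$ digits into blocks of length $b=\ceil{\sqrt{D/g}}$, the last possibly shorter. The leader keeps a string $p$ of whole blocks, initially empty, and visits the unretired followers cyclically. On a visit to $k$, two questions reveal whether the corresponding prefix of $z_k$ is smaller than, equal to, or larger than $p$.
\begin{itemize}
\item If it is smaller, or if it is equal and $p$ has all $D$ digits, retire $k$.
\item Otherwise, erase blocks from the end of $p$ until $p$ is a prefix of $z_k$, asking one question after each erasure. Then read the next block of $z_k$ by bisection and append it to $p$.
\end{itemize}
Stop when everyone is retired. The number obtained by padding $p$ with zeros never decreases, and it is at least the value of every retired follower. The last follower to write can retire only when its value equals $p$. So the final $p$ is the maximum.

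We claim that only the last block written by each follower can be erased. Suppose $k$ writes a block, producing the string $p'$. If part of $p'$ is erased before the next visit to $k$, then a larger block replaces one of its blocks, and $k$ is retired at that visit. So if $k$ writes again, $p'$ has remained a prefix of $p$ for a full cycle. Every unretired follower then has $p'$ as a prefix, and none will erase any part of it. This proves the claim.

Hence at most $g$ blocks are erased, and at most $D+gb$ digits are read. Every visit writes a block or retires a follower, so there are at most $\ceil{D/b}+2g$ visits. The number of questions is at most $D+gb+2\ceil{D/b}+5g\leq D+3\sqrt{gD}+8g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propScreen}]
Each new pilot group increases $Z$ by at least $2$. So every discarded arm has $z_k\leq Z-2$ for the final $Z$. Every remaining arm is within $1$ of its label, which lies in $[Z-2,Z]$. This proves \eqref{eqScreen}.

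The first pilot group has size $D\wedge|\cA|$ and costs at most $D+11\sqrt{|\cA|D}$ bits. Each later group costs at most $12D+2$ bits, including the two questions that trigger it. An arm cannot trigger Step 3 against its own pilot group. So the groups are disjoint, and each later group can be charged to the $D$ discarded arms of its predecessor. The rest of the scan costs one bit per arm and at most one more per discarded arm. Since the groups are disjoint, no follower sends more than $CD$ bits.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propFixed}]
During phase $j$, $\theta$ is a multiple of $w_j$. A coarse phase lowers it by at most $5w_j$, and no phase moves it above $1$, so $\theta\in[-5,1]$. A question in a coarse phase concerns a half-line or an interval of length $3w_j$, with endpoints that are multiples of $w_j$. A question in a fine phase is determined by $\theta$, $\ell$, and whether it is ``middle?'' or ``high?'' So all questions in phase $j$ about $\hat\mu_{k,8^\ell s_j}$ come from a fixed list of length at most $C/w_j$, where $\ell=0$ in a coarse phase. For a fine phase, order this list by increasing $\theta$, with ``middle?'' before ``high?''

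Let $i=J-j$. The follower cycles through the list for $(j,\ell)$ on the pull counts
\[
s\equiv2^i+2^{i+\ell+1}\pmod{2^{i+\ell+2}}.
\]
Its bit is $0$ if $s<8^\ell s_j$ or if $s$ is assigned to no list. These residue classes are disjoint for distinct $(j,\ell)$, so this defines a fixed message rule. To ask a question, the leader pulls the arm until the answer is offered, and receives only that bit. Since $2^i\leq1/w_j$, a full cycle takes at most $C2^\ell/w_j^2$ pulls.

In a coarse phase, each arm is asked at most $CD_j\leq Cu_{j+1}$ questions, which adds at most $Cs_j$ pulls. In a fine phase, the questions to one arm at one level occur in list order, so two cycles per level suffice. In both cases arm $k$ is pulled at most $CS_{k,j}$ times in phase $j$. All answers are unchanged, so the proof in Appendix \ref{secProofUpper} applies.
\end{proof}

\section{Existing results}

\begin{prop}[\cite{audibert,auer}]\label{propMinimax}
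For $n\geq K\geq2$ and rewards in $[0,1]$, $c\sqrt{Kn}\leq\tilde R_n^*\leq C\sqrt{Kn}$.
\end{prop}

\begin{prop}[\cite{hoeffding}]\label{propHoeffding}
Let $Y$ be the average of $s$ i.i.d.\ $[0,1]$-valued variables with mean $\mu$. For $z>0$, both $\P(Y\geq\mu+z)$ and $\P(Y\leq\mu-z)$ are at most $e^{-2sz^2}$. For $0<a<\mu$, $\P(Y\leq a)\leq e^{-sd(a,\mu)}$.
\end{prop}

\begin{prop}[\cite{cover}]\label{propInfo}
Let $H$ denote entropy in bits. A random binary string taking values in a prefix-free set has expected length at least its entropy. If $I$ takes $A$ values and a function of $Y$ equals $I$ with probability $1-p$, then $H(I\mid Y)\leq1+p\log_2A$.
\end{prop}

\end{document}
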